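# A Short Proof of Global Convergence of Gaussian Process-Based Search in Discrete Optimization via Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian process-based search (GPS) algorithm of Sun, Hong, and Hu (2014) maximizes the expected output of a simulation over a finite set. Their main theorem states that the best sample mean converges to the optimal value with probability 1. In this paper we give a short, self-contained proof that uses only the strong law of large numbers, the Cauchy–Schwarz inequality, and the fact that the probabilities of disjoint events sum to at most one. The proof needs only finite first moments and does not use the product inequality originally imposed on the correlation function. Like the original proof, it requires that the Gaussian process not be perfectly correlated at distinct solutions and that the floor placed on the sample means not exceed the optimal value. We show that the theorem can fail if either requirement is dropped.

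*Subject classifications:* optimization via simulation; random search; global convergence.

## 1. Introduction

Many system design problems ask for the best of finitely many integer configurations, where the performance of each can be estimated only by stochastic simulation. These are known as discrete optimization-via-simulation (DOvS) problems. A random search algorithm for such a problem repeatedly draws solutions from a sampling distribution, simulates them, and reports the best sample mean. If every solution is simulated infinitely often, the strong law of large numbers gives global convergence. The work in a convergence proof is therefore to show that no solution is abandoned.

Algorithms may be divided into two classes according to how this is ensured. In the first class, exploration is imposed by design. Examples are the global search of Andradóttir (1996) and, for continuous problems, the Gaussian process-based algorithms of Wang et al. (2025), whose sampling distributions are bounded below.

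In the second class, exploration has to be deduced from the uncertainty in a fitted model. The Gaussian process-based search (GPS) algorithm belongs to this class. It was developed by Sun et al. (2011, 2014), and Sun et al. (2018) tailored it to continuous problems. It samples a solution in proportion to the model's probability that the solution beats the best sample mean. This probability can tend to zero as a solution accumulates observations, so no uniform lower bound is available.

The simplest earlier proof of convergence for the GPS algorithm that we know is that of Sun et al. (2014, Theorem 1). After two propositions on the fitted process, it proceeds through four lemmas:

1. A solution whose sampling probability exceeds a positive constant infinitely often is simulated infinitely often. This is shown by comparison with independent Bernoulli trials.
2. The sample size of the sample-best solution diverges. This is shown by considering the cluster points of the sample-best sequence.
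3. The limit superior of the best sample mean is at most the optimal value. This is shown by giving fictitious observations to the other solutions.
4. Every sample size diverges. This is deduced from the first and third lemmas and a lower bound on the fitted variance.

In this paper we prove the fourth statement directly. The second and third lemmas serve only to bound the best sample mean. Any finite bound will do, even a random one, and such a bound exists whatever the algorithm does, because convergent sequences are bounded. We replace the first lemma by the observation that a sample size can leave a given value only once. We obtain the variance bound from a single covariance, without computing the variance.

Several ingredients come from earlier work. The plan of bounding the fitted variance separately at visited and unvisited solutions, and then bounding a normal tail probability, is that of Sun et al. (2014). The disjointness argument in Equation (8) below is the standard first-occurrence argument for Lévy's conditional Borel–Cantelli lemma; see Chen (1978) for an elementary treatment of that lemma. Singh et al. (2000) and May et al. (2012) use Lévy's lemma to establish infinite exploration in learning algorithms, and Agrawal and Goyal (2012) group iterations by the current sample size in their analysis of Thompson sampling. Controlling sample means at all deterministic sample sizes before substituting a random one is also an old device; Zhou and Jiang (2026) use it and trace it to Devroye (1976). Our contribution is the shorter proof obtained by combining these ingredients, and the weaker conditions under which it works.

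We describe the algorithm in §2 and give the entire convergence proof in §3. The conditions are discussed in §4, and §5 concludes.

## 2. Gaussian Process-Based Search Algorithm

Consider the problem

$$\max_{\mathbf{x}\in\Theta}\; g(\mathbf{x}):=\mathrm{E}[G(\mathbf{x})], \tag{1}$$

where $\Theta\subset\mathbb{Z}^d$ is finite and nonempty, and $\mathrm{E}|G(\mathbf{x})|<\infty$ for every $\mathbf{x}\in\Theta$. Write $g^*$ for the optimal value. This section restates the model and the algorithm of Sun et al. (2014, §§3.2 and 4.1).

### 2.1. The Sampling Distribution

For each $\mathbf{x}$, let $G_1(\mathbf{x}),G_2(\mathbf{x}),\ldots$ be independent copies of $G(\mathbf{x})$. The $i$th observation at $\mathbf{x}$, if it is ever requested, is $G_i(\mathbf{x})$. The algorithm raises sample means to a fixed floor $\underline{M}\in\mathbb{R}$, so we define

$$A_n(\mathbf{x})=\max\Big\{\underline{M},\ \frac1n\sum_{i=1}^n G_i(\mathbf{x})\Big\},\qquad n\geqslant1. \tag{2}$$

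Let $n_k(\mathbf{x})$ be the number of observations at $\mathbf{x}$ by the end of iteration $k$, and let $\mathbb{S}_k=\{\mathbf{x}:n_k(\mathbf{x})>0\}$ be the set of visited solutions. For $\mathbf{z}\in\mathbb{S}_k$, let $\bar G_k(\mathbf{z})=A_{n_k(\mathbf{z})}(\mathbf{z})$, and let $\hat\sigma_k^2(\mathbf{z})$ be the larger of the sample variance and a fixed constant $\sigma_0^2>0$. (The sample variance of a single observation may be taken to be zero.) The best sample mean is $\hat g_k^*=\max_{\mathbf{z}\in\mathbb{S}_k}\bar G_k(\mathbf{z})$.

Given the history through iteration $k$, the fitted process is

$$Y_k(\mathbf{x})=M(\mathbf{x})+\sum_{\mathbf{z}\in\mathbb{S}_k}\lambda_{k,\mathbf{z}}(\mathbf{x})\big[\bar G_k(\mathbf{z})-M(\mathbf{z})+\epsilon_k(\mathbf{z})\big]. \tag{3}$$

Here $M$ is a centered Gaussian process on $\mathbb{R}^d$ with covariance $\sigma^2h(\|\mathbf{x}-\mathbf{z}\|)$, where $\sigma>0$ and $h(0)=1$. The $\epsilon_k(\mathbf{z})$ are centered normal variables with variances $\hat\sigma_k^2(\mathbf{z})/n_k(\mathbf{z})$, independent of one another and of $M$. The weights $\lambda_{k,\mathbf{z}}(\mathbf{x})$ are determined by the history.

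We write $\Pr^*$, $\mathrm{E}^*$, $\mathrm{SD}^*$, and $\mathrm{Cov}^*$ for probability, mean, standard deviation, and covariance with the history held fixed. The next sampling distribution is

$$f_{k+1}(\mathbf{x})=\frac{\Pr^*\{Y_k(\mathbf{x})>\hat g_k^*\}}{\sum_{\mathbf{z}\in\Theta}\Pr^*\{Y_k(\mathbf{z})>\hat g_k^*\}},\qquad \mathbf{x}\in\Theta. \tag{4}$$

Sun et al. (2014) impose two conditions.

**Condition 1.** The function $h$ takes values in $[0,1]$, is decreasing on $[0,\infty)$, and satisfies the product inequality $h(\|\mathbf{x}_1-\mathbf{x}_2\|)\geqslant h(\|\mathbf{x}_0-\mathbf{x}_1\|)\,h(\|\mathbf{x}_0-\mathbf{x}_2\|)$ on $\Theta$.

**Condition 2.** The weights $\lambda_{k,\mathbf{z}}(\mathbf{x})$, $\mathbf{z}\in\mathbb{S}_k$, are continuous in $\mathbf{x}$, are nonnegative, and sum to one. If $\mathbf{x}\in\mathbb{S}_k$, then $\lambda_{k,\mathbf{x}}(\mathbf{x})=1$.

We read "decreasing" strictly; §4 treats the weak reading. Distinct integer points are at least one unit apart, so Condition 1 implies the following, with $\rho=h(1)$:

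$$\text{for some }\rho<1,\qquad h(\|\mathbf{x}-\mathbf{z}\|)\leqslant\rho\quad\text{for all distinct }\mathbf{x},\mathbf{z}\in\Theta. \tag{5}$$

This is all that we use from Condition 1.

### 2.2. GPS Algorithm

Fix positive integers $s$ and $r$.

*Step* 0. Draw $s$ solutions independently and uniformly from $\Theta$, and take $r$ observations at each distinct solution drawn. Set $k=0$.

*Step* 1. Given the history, draw $\mathbf{x}_{k+1,1},\ldots,\mathbf{x}_{k+1,s}$ independently from $f_{k+1}$.

*Step* 2. Take $r$ new observations at each distinct solution drawn, and update the estimates. Increase $k$ by one and return to Step 1.

## 3. Convergence of GPS Algorithm

We first bound the standard deviation of $Y_k(\mathbf{x})$ below by a positive number that depends only on the sample size at $\mathbf{x}$. Let $v_0=\sigma(1-\rho)$ and $v_n=\sigma_0/\sqrt n$ for $n\geqslant1$.

**Lemma 1.** *Suppose that* (5) *and Condition* 2 *hold. If* $n_k(\mathbf{x})=n$, *then* $\mathrm{SD}^*[Y_k(\mathbf{x})]\geqslant v_n$.

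**Proof.** If $n\geqslant1$, all the weight in (3) is on $\mathbf{x}$. Then $Y_k(\mathbf{x})=\bar G_k(\mathbf{x})+\epsilon_k(\mathbf{x})$, whose variance is at least $\sigma_0^2/n$. If $n=0$, then $\mathbf{x}\notin\mathbb{S}_k$, and the Cauchy–Schwarz inequality gives

$$\sigma\,\mathrm{SD}^*[Y_k(\mathbf{x})]\geqslant\mathrm{Cov}^*[M(\mathbf{x}),Y_k(\mathbf{x})]=\sigma^2\Big[1-\sum_{\mathbf{z}\in\mathbb{S}_k}\lambda_{k,\mathbf{z}}(\mathbf{x})h(\|\mathbf{x}-\mathbf{z}\|)\Big]\geqslant\sigma^2(1-\rho).\qquad\square$$

**Lemma 2.** *Suppose that* (5) *and Condition* 2 *hold. Then, with probability* 1 (*w.p.*1), $n_k(\mathbf{x})\to\infty$ *for every* $\mathbf{x}\in\Theta$.

**Proof.** Fix $\mathbf{x}$ and an integer $n\geqslant0$, and let $K=\{k:n_k(\mathbf{x})=n\}$. There are countably many pairs $(\mathbf{x},n)$, so it is enough to show that $K$ is finite w.p.1.

By the strong law of large numbers, w.p.1,

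$$A_m(\mathbf{z})\to\max\{\underline{M},g(\mathbf{z})\}\quad\text{as }m\to\infty,\text{ for every }\mathbf{z}\in\Theta. \tag{6}$$

Hence $B=\max_{\mathbf{z}\in\Theta}\sup_{m\geqslant1}|A_m(\mathbf{z})|$ is finite w.p.1. Both $\hat g_k^*$ and the convex combination $\mathrm{E}^*[Y_k(\mathbf{x})]=\sum_{\mathbf{z}}\lambda_{k,\mathbf{z}}(\mathbf{x})\bar G_k(\mathbf{z})$ lie in $[-B,B]$. The denominator in (4) is at most $|\Theta|$. Writing $\Phi$ for the standard normal distribution function, we obtain from Lemma 1 that, for all $k\in K$,

$$f_{k+1}(\mathbf{x})\geqslant\frac1{|\Theta|}\Phi\bigg(\frac{\mathrm{E}^*[Y_k(\mathbf{x})]-\hat g_k^*}{\mathrm{SD}^*[Y_k(\mathbf{x})]}\bigg)\geqslant\frac1{|\Theta|}\Phi\Big(-\frac{2B}{v_n}\Big)>0. \tag{7}$$

On the other hand, the events $\{n_k(\mathbf{x})=n,\ \mathbf{x}_{k+1,1}=\mathbf{x}\}$, $k\geqslant0$, are disjoint: once one of them occurs, the sample size at $\mathbf{x}$ exceeds $n$ forever. Given the history through iteration $k$, the $k$th event has probability $1\{n_k(\mathbf{x})=n\}f_{k+1}(\mathbf{x})$. Taking expectations and summing over $k$ gives

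$$\mathrm{E}\Big[\sum_{k\in K}f_{k+1}(\mathbf{x})\Big]=\sum_{k\geqslant0}\Pr\{n_k(\mathbf{x})=n,\ \mathbf{x}_{k+1,1}=\mathbf{x}\}\leqslant1. \tag{8}$$

Thus $\sum_{k\in K}f_{k+1}(\mathbf{x})$ is finite w.p.1. By (7), its terms have a common positive lower bound, so $K$ is finite w.p.1. $\square$

The main theorem follows.

**Theorem 1.** *Let the GPS algorithm be applied to Problem* (1) *under Conditions* 1 *and* 2, *or more generally under* (5) *and Condition* 2. *Then* $\hat g_k^*\to\max\{\underline{M},g^*\}$ *w.p.*1. *In particular, if* $\underline{M}\leqslant g^*$, *then* $\hat g_k^*\to g^*$ *w.p.*1.

**Proof.** By Lemma 2 and (6), w.p.1, we have $\mathbb{S}_k=\Theta$ for all large $k$, and $\bar G_k(\mathbf{x})=A_{n_k(\mathbf{x})}(\mathbf{x})\to\max\{\underline{M},g(\mathbf{x})\}$ for every $\mathbf{x}$. Take the maximum over the finite set $\Theta$. $\square$

**Remark 1.** The bound $B$ depends on observations that the algorithm has not yet taken. This is harmless, because we never condition on $B$. Inequality (7) holds path by path, and (8) does not involve $B$.

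## 4. Discussion of the Conditions

Theorem 1 makes explicit two requirements that the original statement leaves implicit. Neither weakens the result.

*The floor.* Sun et al. (2014) choose $\underline{M}$ to be a known lower bound on the output or an extremely negative number. Their proof uses $\bar G_k(\mathbf{x})\to g(\mathbf{x})$ for every $\mathbf{x}$, which requires $\underline{M}\leqslant\min_{\mathbf{x}}g(\mathbf{x})$. We need only $\underline{M}\leqslant g^*$. This is also necessary for convergence to $g^*$, because $\hat g_k^*\geqslant\underline{M}$ for every $k$.

*The meaning of "decreasing."* Suppose that $h$ is only nonincreasing. If $h(1)<1$, then (5) holds and Theorem 1 applies. If $h(1)=1$, then w.p.1 the process $M$ agrees at neighboring lattice points and is therefore constant on $\mathbb{Z}^d$. Monotonicity then forces $h\equiv1$. So the constant correlation function is the only case of the weak reading that Theorem 1 omits. In that case the variance bound in the original proof is zero, and Appendix A shows that convergence to $g^*$ can fail.

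Three of the original assumptions are not used at all: finite second moments, continuity of the weights, and the product inequality. Dropping the last has a practical consequence. Sun et al. (2014) list the Gaussian correlation function $h(t)=\exp(-at^2)$, $a>0$, as satisfying Condition 1. However, if $\Theta$ contains $\mathbf{x}_0$ and $\mathbf{x}_0\pm\mathbf{u}$ with $\mathbf{u}\neq\mathbf{0}$, the product inequality would require $e^{-4a\|\mathbf{u}\|^2}\geqslant e^{-2a\|\mathbf{u}\|^2}$, which is false. This correlation function does satisfy (5), so Theorem 1 covers it.

## 5. Conclusions

In this paper we reduce the global convergence of the GPS algorithm to two facts. While the sample size of a solution stays fixed, its sampling probability is bounded away from zero on almost every path. Over those same iterations, its sampling probabilities have an expected sum of at most one. Together they force every sample size to keep growing.

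Like the original theorem, our result concerns exact sampling from (4). It does not cover the approximate Markov chain sampler of Sun et al. (2014) run for a fixed number of steps, which would need its own analogue of (7).

## Appendix A. Failure of Convergence When $h\equiv1$

This example is not needed for the proof of Theorem 1. Let $h\equiv1$ and $\Theta=\{1,2,3,4\}$, with deterministic outputs $g(1)=3$, $g(2)=g(3)=0$, and $g(4)=4$. Take $s=3$, $r=\sigma_0^2=2$, and $\underline{M}=-1$. When the visited set is $\{1,2,3\}$, let the weights at solution 4 be $(0,\frac12,\frac12)$. Piecewise linear interpolation makes this choice consistent with Condition 2.

We condition throughout on the event $\mathbb{S}_0=\{1,2,3\}$, which has positive probability. Inequality (8) remains valid, since its derivation uses only the sampling rule in Steps 1 and 2.

As long as solution 4 is unvisited, $\hat g_k^*=3$ and $M$ cancels from (3), so $Y_k(4)=[\epsilon_k(2)+\epsilon_k(3)]/2$. Choose $z\in\{2,3\}$ with the smaller sample size, and write $n_k(z)=2m$. Then $Y_k(z)$ and $Y_k(4)$ both have mean zero. The first has variance $1/m$, and the second has variance at most $1/(2m)$. Therefore,

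$$\frac{f_{k+1}(4)}{f_{k+1}(z)}\leqslant\frac{\Phi(-3\sqrt{2m})}{\Phi(-3\sqrt m)}\leqslant e^{-9m/2},$$

where the last step holds because $e^{t^2/2}\Phi(-t)=(2\pi)^{-1/2}\int_0^\infty e^{-tu-u^2/2}\,du$ decreases in $t$. A union bound over the three draws of each iteration, followed by (8), gives

$$\begin{aligned}\Pr\{4\text{ is ever visited}\}&\leqslant3\,\mathrm{E}\Big[\sum_{k:\,n_k(4)=0}f_{k+1}(4)\Big]\\&\leqslant3\sum_{z\in\{2,3\}}\sum_{m\geqslant1}e^{-9m/2}\,\mathrm{E}\Big[\sum_{k:\,n_k(z)=2m}f_{k+1}(z)\Big]\leqslant\frac{6}{e^{9/2}-1}<1.\end{aligned}$$

Hence, with positive probability, $\hat g_k^*=3<g^*$ for every $k$. $\square$
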